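\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\emp}{\vartheta_n^{\mathrm{emp}}}
\newcommand{\Db}{\overline{D}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[One-pass algorithms for superquantiles and convex programs]
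{One-pass algorithms for superquantiles and Lipschitz convex programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recursion with very little memory can reproduce the empirical superquantile much more accurately than the sampling error $n^{-1/2}$, whether or not the data have a density. For $n$ independent observations from any integrable law, with $n$ known in advance, one pass and a bounded number of registers give a mean error of order $n^{-3/4}$, up to logarithms. The same exponent holds for the empirical optimal value of every convex, uniformly Lipschitz loss on a compact convex subset of $\dR^d$, with $O(d^2\log n)$ registers and a factor $d^2$ in the error. For an arbitrary data set read in random order, the exponent for these programs is $2/3$. Both exponents are optimal in the worst case among algorithms with polylogarithmically many bits, already for superquantiles on $[0,1]$. For independent data, a square integrable loss and a unique minimizer, we deduce the asymptotic normality, the law of the iterated logarithm and the quadratic strong law without any smoothness or curvature condition.
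\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The superquantile of order $\alpha\in(0,1)$ of an integrable random variable $X$, also called its expected shortfall, is
\begin{equation}\label{RU}
\vartheta_\alpha=\min_{\theta\in\dR}\dE[\ell_\alpha(\theta,X)],
\qquad
\ell_\alpha(\theta,x)=\theta+\frac{(x-\theta)_+}{1-\alpha}.
\end{equation}
The minimizers are the quantiles of order $\alpha$, see \cite{RU}. More generally, given a convex loss $\ell$ on a set $\Theta$ and observations $X_1,\dots,X_n$, the batch estimator of the optimal value is
\begin{equation}\label{EMP}
\emp=\min_{\theta\in\Theta}\frac1n\sum_{i=1}^n\ell(\theta,X_i).
\end{equation}
For $\ell=\ell_\alpha$ and $\Theta=\dR$, this is the empirical superquantile, that is, the average of the largest $(1-\alpha)n$ observations, the last one being counted fractionally. It requires neither tuning nor a density, but it is computed from the stored sample. Stochastic approximation algorithms store only a few numbers. They are known to match the batch estimator to first order when the problem is regular near its solution.

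\vspace{1ex}\noindent
We ask how closely an algorithm that reads the data once, with little memory, can imitate \eqref{EMP} in the absence of such regularity. For convex, uniformly Lipschitz losses on a compact convex set of fixed dimension, and up to logarithms, the worst-case answer is $n^{-3/4}$ for independent and identically distributed (i.i.d.) observations, and $n^{-2/3}$ for an arbitrary data set in random order. Both are negligible compared with $n^{-1/2}$. Hence one pass loses nothing to first order, uniformly over all distributions.

\vspace{1ex}\noindent
Section \ref{S-O} reviews earlier work. Section \ref{S-MR} contains the algorithm and the results. The error decomposition behind the upper bounds is developed in Section \ref{S-TA}. These bounds are proved in Section \ref{S-UP}, and the lower bounds in Section \ref{S-LOW}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
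\section{Overview of existing literature}\label{S-O}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Recursive estimation of superquantiles goes back to Bardou, Frikha and Pag\`es \cite{BFP}. Our starting point is the work of Bercu, Costa and Gadat \cite{BCG}. They run a Robbins--Monro sequence $(y_i)$ towards the quantile $\theta_\alpha$ and, on a slower time scale, they average one of the two quantities
\begin{equation}\label{TWO}
\frac{X_{i+1}}{1-\alpha}\rI_{\{X_{i+1}>y_i\}}
\qquad\text{or}\qquad
\ell_\alpha(y_i,X_{i+1}).
\end{equation}
This gives their standard and convexified algorithms. With equal weights, both satisfy the central limit theorem, the law of the iterated logarithm (LIL) and the quadratic strong law (QSL) with the variance of the batch estimator,
\[
\tau_\alpha^2=(1-\alpha)^{-2}\Var\bigl((X-\theta_\alpha)_+\bigr).
\]
These results assume more than two moments and a differentiable density which is positive at $\theta_\alpha$. Non-asymptotic bounds under density assumptions are given in \cite{CG}.

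\vspace{1ex}\noindent
No choice of thresholds makes the convexified algorithm uniformly close to the batch estimator at the scale $n^{-1/2}$. Indeed, if $y_i$ depends only on the past, then \eqref{RU} gives $\dE[\ell_\alpha(y_i,X_{i+1})]\ge\vartheta_\alpha$. On the other hand, for the Bernoulli law with parameter $1-\alpha$,
\[
\vartheta_\alpha-\dE[\emp]
=\frac{\dE\bigl[((1-\alpha)n-X_1-\dots-X_n)_+\bigr]}{(1-\alpha)n}
\sim\Bigl(\frac{\alpha}{2\pi(1-\alpha)n}\Bigr)^{1/2}.
\]
The left-hand side is continuous in the law for the Wasserstein distance. Hence a gap of this order also occurs for smooth positive densities depending on $n$.

\vspace{1ex}\noindent
The situation is similar for general convex programs. The limit law of \eqref{EMP} is known without smoothness \cite{Shapiro}. The one-pass methods of Polyak and Juditsky \cite{PJ} and of Frostig, Ge, Kakade and Sidford \cite{FGKS} compete with the batch minimizer, but they use smoothness and curvature. Without these properties, Lan, Nemirovski and Shapiro \cite{LNS} obtain online bounds on the optimal value with accuracy of order $n^{-1/2}$.

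\vspace{1ex}\noindent
The closest distribution-free result concerns the median. McGregor and Valiant \cite{MV} showed that, in a randomly ordered stream, a bounded number of registers is enough to find an element whose rank is within $n^{1/3+o(1)}$ of the median. This exponent matches the lower bound of Guha and McGregor \cite{GM}. Our bound for random order is a counterpart of their theorem for the optimal value of a convex program. To our knowledge, neither this counterpart nor the exponent $3/4$ for independent data was known, even for superquantiles.

\vspace{1ex}\noindent
Our algorithm comes from the remark that the two quantities in \eqref{TWO} are two values of a single affine function. The tangent to $\ell_\alpha(\cdot,x)$ at $y$ is
\begin{equation}\label{TANSQ}
\theta\longmapsto\theta+\frac{x-\theta}{1-\alpha}\rI_{\{x>y\}}.
\end{equation}
The standard algorithm evaluates it at $0$ and the convexified one at $y$. We keep the whole sum of tangents, and we use later observations to estimate how this sum would change if the past were linearized elsewhere. This correction is a control variate in the spirit of \cite{FGKS,JZ}. The new points of linearization are found by the center of gravity method \cite{Newman}, together with an accuracy certificate in the sense of \cite{NOR}. As in \cite{MV}, the end of the stream is used to follow the last movements of the empirical solution.

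%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}\label{S-MR}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The observations take their values in an arbitrary measurable space. We make two assumptions, neither of which involves their distribution.

\begin{itemize}
\item[$(\cA_1)$] The set $\Theta\subset\dR^d$ is compact and convex, with nonempty interior and diameter $R$.
\item[$(\cA_2)$] The loss $\ell$ is measurable, and there is a measurable map $g$ with $|g|\le G$ such that, for all $\theta,y\in\Theta$ and all $x$,
\[
T_y(\theta,x):=\ell(y,x)+\langle g(y,x),\theta-y\rangle\le\ell(\theta,x).
\]
\end{itemize}
Thus $\ell(\cdot,x)$ is convex and $G$-Lipschitz. This covers $\ell_\alpha$, with the tangents \eqref{TANSQ} and $G=\max(1,\alpha/(1-\alpha))$. It also covers the minimal superquantile of a portfolio with bounded returns, and quantile regression with bounded covariates. For a finitely supported probability measure $\mu$ on $\Theta$, we write $T_\mu=\int T_y\,\mu(dy)$.

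\subsection*{The algorithm}
Throughout, $n\ge\max(n_0,d^2)$, where $n_0$ is a large absolute constant. Fix $y_0\in\Theta$ and $\kappa\in\{2/3,3/4\}$, and put
\[
p=\lfloor\log_2n\rfloor,\qquad N=4dp,\qquad u_i=2^i\bigl(\lfloor n/2^i\rfloor-1\bigr).
\]
Note that $u_{p-1}$ is a power of two. Let $t_0<t_1<\dots<t_J$ be the powers of two in $[N2^{p/4},u_{p-1}]$, followed by $u_{p-2},u_{p-3},\dots,u_{\lceil\kappa p\rceil}$. Stage $j$ consists of the indices $t_{j-1}<i\le t_j$. The stages first grow and then shrink geometrically.

We also fix a grid $\cN\subset\Theta$, depending on $n$ only through $p$. It contains $y_0$, has at most $20^{dp}$ points, and comes within $6^{-p}R$ of every point of $\Theta$. A maximal separated set containing $y_0$ has these properties. If $d=1$, we take for $y_0$ an endpoint of $\Theta$ and for $\cN$ the regular grid with $2^N+1$ points.

The state at time $t_j$ is a probability measure $\mu_j$ on $\cN$ and an affine function $B_j$. We start from
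\[
\mu_0=\delta_{y_0},\qquad B_0=\sum_{i\le t_0}T_{y_0}(\cdot,X_i).
\]
Stage $j$ is divided into $N$ consecutive batches whose sizes differ by at most one. Put $\Theta_0=\Theta$ and perform the following steps for $k=1,\dots,N$.
\begin{enumerate}
\item Let $z_k$ be the center of gravity of $\Theta_{k-1}$, and $y_k$ a point of $\cN$ nearest to $z_k$.
\item Let $\Delta_k$ be the average of $T_{y_k}(\cdot,X_i)-T_{\mu_{j-1}}(\cdot,X_i)$ over batch $k$, and put
\[
\Phi_k=B_{j-1}+t_{j-1}\Delta_k.
\]
\item Let $H_k$ be a closed half-space with $z_k$ on its boundary, such that the affine function $\Phi_k$ is at least $\Phi_k(z_k)$ outside $H_k$. Put $\Theta_k=\Theta_{k-1}\cap H_k$.
\end{enumerate}
At the end of the stage, let $k_*$ minimize $\Phi_k(y_k)$. If $j<J$, choose a probability vector $w$ such that
\begin{equation}\label{CERT}
\sum_{k=1}^Nw_k\Phi_k(\theta)\ge\Phi_{k_*}(y_{k_*})-GR\qquad\text{for all }\theta\in\Theta.
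\end{equation}
Lemma \ref{L-CUT} shows that this is always possible. If $j=J$, let $w$ be the unit mass at $k_*$. In both cases, set
\begin{equation}\label{UPDATE}
\mu_j=\sum_{k=1}^Nw_k\delta_{y_k},\qquad
B_j=B_{j-1}+\sum_{i=t_{j-1}+1}^{t_j}T_{\mu_{j-1}}(\cdot,X_i)+t_j\sum_{k=1}^Nw_k\Delta_k.
\end{equation}
All choices are made measurably. The outputs are the point $\theta_n=y_{k_*}$ of stage $J$ and the value
\begin{equation}\label{OUT}
\vartheta_n=\frac1n\Bigl(B_J(\theta_n)+\sum_{i=t_J+1}^n\ell(\theta_n,X_i)\Bigr).
\end{equation}

\subsection*{The results}
A register holds one real number. We count the registers carried from one observation to the next, while $\Theta$, $\ell$, $g$ and the grids are regarded as part of the program.

\begin{prop}\label{P-MEM}
Assume that $(\cA_1)$ and $(\cA_2)$ hold.
\begin{enumerate}
\item[(i)] For a given $n$, the algorithm uses $O(d^2\log n)$ registers. If $d=1$, a bounded number of registers is enough.
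\item[(ii)] The whole sequence $(\theta_n,\vartheta_n)$ can be computed in one pass, with no horizon fixed in advance, using $O(d^2\log^2n)$ registers at time $n$. If $d=1$, then $O(\log n)$ registers are enough.
\end{enumerate}
\end{prop}

We control at once the error on the value and the empirical suboptimality of $\theta_n$,
\[
\Err_n=|\vartheta_n-\emp|+\Bigl(\frac1n\sum_{i=1}^n\ell(\theta_n,X_i)-\emp\Bigr).
\]
The letter $C$ denotes absolute constants, which may change from line to line.

\begin{thm}\label{T-IID}
Assume that $(\cA_1)$ and $(\cA_2)$ hold, and take $\kappa=3/4$. If $X_1,\dots,X_n$ are i.i.d., then, whatever their law,
\[
\dE[\Err_n]\le C\,GR\,\frac{d^2\log^3n}{n^{3/4}}.
\]
\end{thm}

\begin{thm}\label{T-RO}
Assume that $(\cA_1)$ and $(\cA_2)$ hold, and take $\kappa=2/3$. If $(X_1,\dots,X_n)$ is exchangeable, for instance a fixed data set in uniformly random order, then with probability at least $1-n^{-3}$,
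\[
\Err_n\le C\,GR\,\frac{d^2\log^3n}{n^{2/3}}.
\]
\end{thm}

For superquantiles, the interval $\Theta$ can be learned from the first few observations.

\begin{thm}\label{T-SQ}
Let $\emp$ be the empirical superquantile of order $\alpha$, and let $n$ be large enough in terms of $\alpha$. There is a one-pass algorithm with a bounded number of registers, depending only on $n$ and $\alpha$, whose output satisfies, for i.i.d.\ observations from any integrable law,
\[
\dE|\vartheta_n-\emp|\le C_\alpha\,\frac{\log^4n}{n^{3/4}}\,\inf_{a\in\dR}\dE|X-a|.
\]
Moreover, if the data lie in $\Theta=[0,1]$, the bounds on $|\vartheta_n-\emp|$ given by Theorems \ref{T-IID} and \ref{T-RO} can be achieved with $O(\log n)$ bits of memory.
\end{thm}

The exponents cannot be improved. By an $M$-bit algorithm, we mean a recursion $s_i=\psi_i(s_{i-1},X_i,\omega)$ in $\{0,1\}^M$ with a fixed initial state, followed by an output $\vartheta_n=\psi(s_n,\omega)$. Here $\omega$ is a random seed independent of the data, and the maps are arbitrary measurable functions.

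\begin{thm}\label{T-LOW}
Let $\emp$ be the empirical superquantile of order $\alpha$. There is $c=c(\alpha)>0$ such that, for all large $n$ and all integers $1\le M\le n^{1/4}$, the following statements hold.
\begin{enumerate}
\item[(i)] There is a law on $[0,1]$, depending on $n$ and $M$, such that every $M$-bit algorithm satisfies, for i.i.d.\ observations from this law,
\[
\dP\bigl(|\vartheta_n-\emp|\ge cM^{-3/2}n^{-3/4}\bigr)\ge c.
\]
\item[(ii)] For every $M$-bit algorithm, there is a data set of $n$ points in $[0,1]$ such that, in uniformly random order,
\[
\dP\bigl(|\vartheta_n-\emp|\ge cM^{-2}n^{-2/3}\bigr)\ge c.
\]
\end{enumerate}
\end{thm}

Finally, the limit theorems for the batch estimator pass to the recursion. Put $L(\theta)=\dE[\ell(\theta,X)]$ and $\vartheta=\min_\Theta L$, and let $\Theta^*$ be the set of minimizers.

\begin{cor}\label{C-LIM}
Assume that $(\cA_1)$ and $(\cA_2)$ hold, that $(X_n)$ is i.i.d.\ and that $\ell(y_0,X)$ is square integrable. Take $\kappa=2/3$. Then $\sqrt n(\vartheta_n-\vartheta)$ converges in law to the minimum over $\Theta^*$ of the centered Gaussian process with the covariance of $\ell(\cdot,X)$. If $\Theta^*=\{\theta^*\}$, the limit is normal with variance $\tau^2=\Var\ell(\theta^*,X)$, and almost surely
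\[
\limsup_{n\to\infty}\ \pm\Bigl(\frac{n}{2\log\log n}\Bigr)^{1/2}(\vartheta_n-\vartheta)=\tau,
\qquad
\lim_{n\to\infty}\frac1{\log n}\sum_{k\le n}(\vartheta_k-\vartheta)^2=\tau^2,
\]
the finitely many undefined initial terms being omitted.
\end{cor}

\begin{rem}
Take $\ell=\ell_\alpha$ and any compact interval $\Theta$ containing $\theta_\alpha$. With $O(\log n)$ registers, we obtain the three limit theorems of \cite{BCG}, with variance $\tau_\alpha^2$, for every square integrable law whose quantile of order $\alpha$ is unique. The law may have an atom at $\theta_\alpha$, or a density vanishing there to any order, or no density at all.
\end{rem}

\begin{rem}
The optimality statement concerns the powers of $n$ for the optimal value. We do not claim that the powers of $d$, $M$ and $\log n$ are sharp. For $d=1$, each observation costs a bounded number of arithmetic operations. For $d>1$, we make no claim about the time needed to compute centers of gravity.
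\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Our approach by tangents}\label{S-TA}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Until the end of Section \ref{SS-IID}, we rescale so that $G=R=1$. Subtracting $\ell(y_0,x)$ from $\ell(\cdot,x)$ affects neither the admissible choices of the algorithm nor $\Err_n$, so we also assume that $|\ell|\le1$. We write $\Lambda=d\log n$ and
\[
S_t(\theta)=\sum_{i\le t}\ell(\theta,X_i),\qquad V_t=\min_\Theta S_t,\qquad
\Gamma_t=S_t-V_t,\qquad\gamma=\Gamma_n/n.
\]
Let $\wh\theta_t$ be a measurable minimizer of $S_t$, and let $r_j=t_j-t_{j-1}$. We have $2^i\le n-u_i<2^{i+1}$ and $u_i-u_{i+1}\in\{2^i,2^{i+1}\}$. It follows that, for $1\le j\le J$,
\begin{equation}\label{SCHED}
r_j\ge N,\qquad t_j\le2t_{j-1},\qquad n-t_{j-1}\le4(n-t_j),\qquad\frac{t_j}{r_j}\le\frac{2n}{n-t_j}.
\end{equation}
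In addition, $\Lambda\le N\le6\Lambda$, $J\le2p$, $t_0\le2Nn^{1/4}$ and $t_{J-1}\ge n/4$, while $n-t_J$ lies between two absolute multiples of $n^\kappa$.

The central object is the gap between the loss and its tangent,
\[
D_y(\theta,x)=\ell(\theta,x)-T_y(\theta,x),\qquad
\Db_y(\theta)=\frac1n\sum_{i=1}^nD_y(\theta,X_i).
\]
We define $D_\mu$ and $\Db_\mu$ by integration in $y$. The function $D_y$ is $2$-Lipschitz in $\theta$, vanishes at $\theta=y$, and takes its values in $[0,2]$. Its variance is therefore at most twice its mean. This inequality replaces smoothness. We shall see that $B_j+t_j\Db_{\mu_j}$ approximates $S_{t_j}$, and that the approximation is good wherever the mean gaps are small. Condition \eqref{CERT} forces these gaps to be small at all the near-minimizers at once.

\begin{lem}\label{L-CUT}
In every stage, some probability vector $w$ satisfies \eqref{CERT} with $GR/2$ in place of $GR$. It can be supported on any set of indices whose half-spaces, together with $\Theta$, have intersection $\Theta_N$.
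\end{lem}

\begin{proof}
By Gr\"unbaum's theorem \cite{Grunbaum}, a half-space whose boundary contains the center of gravity of a convex body contains at most a fraction $1-1/e$ of its volume. Since $(1-1/e)^4<1/6$, we get $\vol\Theta_N<6^{-dp}\vol\Theta$. Hence, for every $\theta\in\Theta$, the set $\theta+6^{-p}(\Theta-\theta)$ contains a point $\theta'$ outside $H_k$, for one of the allowed indices $k$. At this point, $\Phi_k(\theta')\ge\Phi_k(z_k)$. By \eqref{UPDATE}, the slope of $\Phi_k$ is at most $Cn\log n$. Both $|\theta-\theta'|$ and $|y_k-z_k|$ are at most $6^{-p}\le6n^{-5/2}$, so that $\Phi_k(\theta)\ge\Phi_k(y_k)-1/2$. Thus the maximum of the allowed $\Phi_k$ is at least $\Phi_{k_*}(y_{k_*})-1/2$ on $\Theta$. The minimax theorem provides $w$.
\end{proof}

\begin{lem}\label{L-BERN}
Let $h(\theta,x)$ be $2$-Lipschitz in $\theta$, with $|h|\le2$. Let $\xi_1,\dots,\xi_b$, where $b\le n$, be i.i.d.\ or drawn without replacement from a finite population. With probability at least $1-n^{-10d}$, for all $\theta\in\Theta$,
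\[
\Bigl|\sum_{i=1}^bh(\theta,\xi_i)-b\,\dE[h(\theta,\xi_1)]\Bigr|
\le C_1\Bigl(\sqrt{b\Lambda\Var h(\theta,\xi_1)}+\Lambda\Bigr),
\]
where $C_1$ is an absolute constant.
\end{lem}

\begin{proof}
Bernstein's inequality holds for both sampling schemes, by Theorem 4 of \cite{Hoeffding}. Apply it with failure probability $2n^{-20d}$ at each point of a $(1/n)$-net of $\Theta$ with at most $(3n)^d$ points. Moving $\theta$ by $1/n$ changes the left-hand side by at most $4$ and the standard deviation of $h(\theta,\xi_1)$ by at most $2/n$.
\end{proof}

For a large absolute constant $C_0$, put
\[
q_j=C_0\Lambda^2\frac{n}{n-t_j},\qquad Q=\Bigl(\sum_{j=1}^J\sqrt{q_j}\Bigr)^2.
\]
The sequence $(q_j)$ is increasing. It is at most $4C_0\Lambda^2$ up to time $u_{p-1}$, and it is comparable to a geometric sequence afterwards. Hence $Q\le C\Lambda^2n^{1-\kappa}$. The next proposition reduces both upper bounds to a comparison between $\Gamma_t$ and $\Gamma_n$, which does not involve the algorithm.

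\begin{prop}\label{P-CORE}
Suppose that $(X_1,\dots,X_n)$ is exchangeable. With probability at least $1-n^{-4}$, the following holds. Whenever $Z_0,\dots,Z_{J-1}\ge0$ satisfy
\begin{equation}\label{STAB}
\tfrac12t_j\gamma-Z_j\le\Gamma_{t_j}\le2t_j\gamma+Z_j\quad\text{on }\Theta,\qquad0\le j<J,
\end{equation}
we have
\begin{equation}\label{CORE}
n\Err_n\le C\Bigl(\Lambda^2n^{1-\kappa}+Z_{J-1}+\sum_{j=2}^J\sqrt{q_jZ_{j-2}}\Bigr).
\end{equation}
\end{prop}

\begin{proof}
An exchangeable sample is a mixture of fixed data sets in random order, so we may assume that the data set is fixed.

\emph{Step 1: concentration.} Apply Lemma \ref{L-BERN} to $h=D_y$, for each $y\in\cN$ and each batch. There are at most $n^{5d+1}$ such pairs. A batch $I$ of stage $j$ has at least $r_j/(2N)$ elements, and the variance of $D_y(\theta,\cdot)$ is at most $2\Db_y(\theta)$. By \eqref{SCHED}, with probability at least $1-n^{-4}$,
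\begin{equation}\label{CONC}
t_j\Bigl|\frac1{|I|}\sum_{i\in I}D_\mu(\cdot,X_i)-\Db_\mu\Bigr|\le\sqrt{q_jt_j\Db_\mu}+q_j\quad\text{on }\Theta
\end{equation}
for all $j$, all batches $I$ of stage $j$ and all point masses $\mu$ on $\cN$. By Jensen's inequality, \eqref{CONC} then holds for all probability measures $\mu$ on $\cN$, including those chosen by the algorithm. The rest of the proof is deterministic on this event.

\emph{Step 2: the accumulated error.} Define the following functions on $\Theta$:
\[
e_j=B_j+t_j\Db_{\mu_j}-S_{t_j},\qquad
\varphi_j=\sqrt{q_jt_j\Db_{\mu_{j-1}}}+q_j,\qquad
\cE_j=2t_0+6\sum_{i=1}^j\varphi_i.
\]
We have $|e_0|\le2t_0$. In stage $j$, the function $\Delta_k$ is a batch average of $D_{\mu_{j-1}}-D_{y_k}$. Hence $\eta_k=\Delta_k-\Db_{\mu_{j-1}}+\Db_{y_k}$ satisfies
\begin{equation}\label{ETA}
t_j|\eta_k|\le\varphi_j+\sqrt{q_jt_j\Db_{y_k}}+q_j.
\end{equation}
The update \eqref{UPDATE} gives
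\[
e_j-e_{j-1}=\Bigl(r_j\Db_{\mu_{j-1}}-\sum_{i=t_{j-1}+1}^{t_j}D_{\mu_{j-1}}(\cdot,X_i)\Bigr)+t_j\sum_kw_k\eta_k.
\]
By \eqref{CONC}, \eqref{ETA} and Jensen's inequality,
\[
|e_j-e_{j-1}|\le2\varphi_j+\sqrt{q_jt_j\Db_{\mu_j}}+q_j.
\]
For $j<J$, the right-hand side is at most $2\varphi_j+\varphi_{j+1}$. Therefore $|e_{j-1}|\le2t_0+3\sum_{i\le j}\varphi_i$ for all $1\le j\le J$. Since $\Db_{\mu_J}(\theta_n)=0$, we also obtain from \eqref{OUT} that
\begin{equation}\label{VAL}
|n\vartheta_n-S_n(\theta_n)|=|e_J(\theta_n)|\le\cE_J(\theta_n).
\end{equation}
Writing $t=t_{j-1}$, we have in stage $j$ the identity
\[
\Phi_k=S_t-t\Db_{y_k}+e_{j-1}+t\eta_k.
\]
By \eqref{ETA}, $t|\eta_k|\le\varphi_j+(q_jt\Db_{y_k})^{1/2}+q_j\le3\varphi_j+t\Db_{y_k}/2$. As $\Db_{y_k}(y_k)=0$, it follows that
\begin{equation}\label{CUTS}
\Phi_k\le S_t-\tfrac12t\Db_{y_k}+\cE_j\quad\text{on }\Theta,\qquad
\Phi_k(y_k)\ge S_t(y_k)-\cE_j(y_k).
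\end{equation}

\emph{Step 3: the effect of the certificate.} Introduce the finite numbers
\[
P_j=t_j\sup_\Theta\bigl(\Db_{\mu_{j-1}}-5\gamma\bigr),\qquad
E=2t_0+366Q+6\sum_{j=1}^J\sqrt{q_jP_j}.
\]
Here $P_j\ge0$, because $\gamma(\wh\theta_n)=0$. We have $\varphi_i\le\sqrt{5q_it_i\gamma}+\sqrt{q_iP_i}+q_i$, and $t_i\le2t$ for $i\le j$. Since $6\sqrt{10Qt\gamma}\le t\gamma/4+360Q$, we get
\begin{equation}\label{ENV}
\cE_j\le\tfrac14t\gamma+E\quad\text{on }\Theta.
\end{equation}
Let $w$ satisfy \eqref{CERT}. For $j<J$ we take the vector used by the algorithm, and for $j=J$ any vector given by Lemma \ref{L-CUT}. By \eqref{STAB}, \eqref{CUTS} and \eqref{ENV},
\begin{align*}
\Phi_{k_*}(y_{k_*})&\ge V_t+\tfrac14t\gamma(y_{k_*})-Z_{j-1}-E,\\
\sum_kw_k\Phi_k(\theta)&\le V_t+\tfrac94t\gamma(\theta)-\tfrac12t\sum_kw_k\Db_{y_k}(\theta)+Z_{j-1}+E.
\end{align*}
Inserting both bounds in \eqref{CERT}, we obtain, for all $\theta\in\Theta$,
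\begin{equation}\label{KEY}
\tfrac12t\sum_kw_k\Db_{y_k}(\theta)+\tfrac14t\gamma(y_{k_*})\le\tfrac94t\gamma(\theta)+2Z_{j-1}+2E+1.
\end{equation}

\emph{Step 4: conclusion.} For $j<J$, inequality \eqref{KEY} and $t_{j+1}\le4t$ give $P_{j+1}\le C(Z_{j-1}+E)$. Moreover, $P_1\le4t_0\le2E$. Substituting in the definition of $E$,
\[
E\le C\Bigl(t_0+Q+\sum_{j=2}^J\sqrt{q_jZ_{j-2}}+\sqrt{QE}\Bigr).
\]
The last term can be absorbed, since $C\sqrt{QE}\le E/2+C^2Q/2$. So $E$ is bounded by the right-hand side of \eqref{CORE}. Now take $j=J$ and $\theta=\wh\theta_n$ in \eqref{KEY}. As $t_{J-1}\ge n/4$, this yields $n\gamma(\theta_n)\le C(Z_{J-1}+E)$. Finally, \eqref{VAL} and \eqref{ENV} give $n\Err_n\le3n\gamma(\theta_n)+E$, which proves \eqref{CORE}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of the approximation results}\label{S-UP}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

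\subsection{The random order case}

\begin{proof}[Proof of Theorem \ref{T-RO}]
Fix the data set and let $t=t_j$ with $j<J$, so that $n-t\ge\Lambda$. Apply Lemma \ref{L-BERN} to $h=\ell$ and to the last $n-t$ observations. With probability at least $1-n^{-10}$, we have $\sup_\Theta|S_t-(t/n)S_n|\le C\sqrt{\Lambda(n-t)}$. The supremum of $|\Gamma_t-t\gamma|$ is at most twice as large. Hence \eqref{STAB} holds with
\begin{equation}\label{ZRO}
Z_j=C\sqrt{\Lambda(n-t_j)}.
\end{equation}
For $\kappa=2/3$, we deduce from \eqref{SCHED} that $Z_{J-1}\le C\sqrt\Lambda\,n^{1/3}$ and
\[
q_jZ_{j-2}\le C\Lambda^{5/2}n(n-t_j)^{-1/2}\le C\Lambda^{5/2}n^{2/3}.
\]
Proposition \ref{P-CORE} gives $n\Err_n\le C(\Lambda^2+J\Lambda^{5/4})n^{1/3}$ outside an event of probability at most $n^{-4}+Jn^{-10}\le n^{-3}$.
\end{proof}

\subsection{A margin lemma}

For independent observations, \eqref{ZRO} can be much improved on average. The reason is that two points whose losses differ by a random variable of large variance are rarely both close to empirically optimal. Put
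\[
\sigma_t(\theta)^2=\Var\bigl(\ell(\theta,X_{t+1})-\ell(\wh\theta_t,X_{t+1})\,\big|\,X_1,\dots,X_t\bigr),
\qquad
\varepsilon_t=\sup_\Theta|S_t/t-L|.
\]
The function $\sigma_t$ is continuous and at most $1$. For $t\le n$, Lemma \ref{L-BERN} and $\varepsilon_t\le2$ show that $\varepsilon_t\le C\sqrt{\Lambda/t}$ with probability at least $1-n^{-10}$. The same bound holds for $\dE[\varepsilon_t]$.

\begin{lem}\label{L-MARGIN}
Let $(X_i)$ be i.i.d. For all integers $1\le t\le n$ and $s\ge1$, the nonnegative random variable
\[
Y_{t,s}=\sup_{\theta\in\Theta}\Bigl(\frac{\sqrt s}{12}\,\sigma_t(\theta)-\Gamma_t(\theta)\Bigr)
\]
satisfies $\dE[Y_{t,s}]\le C\bigl(1+s\sqrt{\Lambda/t}\bigr)$.
\end{lem}

\begin{proof}
If $s>t$, then $Y_{t,s}\le\sqrt s\le s/\sqrt t$. Assume that $s\le t$, and extend the sample if necessary. We bound $\dE[\Gamma_{t+s}(\wh\theta_t)]$ from above and from below.

The function $S_{t+s}/(t+s)$ is the average of the empirical losses of all subsamples of size $t$. Taking minima gives the known inequality $\dE[V_{t+s}]/(t+s)\ge\dE[V_t]/t$, see \cite{MMW}. Since $L(\wh\theta_t)\le V_t/t+\varepsilon_t$,
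\begin{equation}\label{MUP}
\dE[\Gamma_{t+s}(\wh\theta_t)]=\dE\bigl[V_t+sL(\wh\theta_t)-V_{t+s}\bigr]\le s\,\dE[\varepsilon_t].
\end{equation}

Let $\theta'$ attain the supremum defining $Y_{t,s}$, as a measurable function of $X_1,\dots,X_t$. Put
\[
W=\sum_{i=t+1}^{t+s}\bigl(\ell(\wh\theta_t,X_i)-\ell(\theta',X_i)\bigr)-s\bigl(L(\wh\theta_t)-L(\theta')\bigr).
\]
Given $X_1,\dots,X_t$, this is a sum of independent centered variables bounded by $2$. Its variance is $v=s\sigma_t(\theta')^2$ and its fourth moment is at most $3v^2+4v$. If $v\ge1$, H\"older's inequality shows that the conditional mean of $|W|$ is at least $\sqrt{v/7}$. In all cases, the conditional mean of $W_+$ is therefore at least $(\sqrt v-1)/6$. Next, $s(L(\theta')-L(\wh\theta_t))\le\Gamma_t(\theta')+2s\varepsilon_t$, so that
\[
\Gamma_{t+s}(\wh\theta_t)\ge\bigl(S_{t+s}(\wh\theta_t)-S_{t+s}(\theta')\bigr)_+\ge W_+-2\Gamma_t(\theta')-2s\varepsilon_t.
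\]
Taking expectations and using \eqref{MUP}, we obtain $2\dE[Y_{t,s}]\le1/6+3s\,\dE[\varepsilon_t]$.
\end{proof}

\subsection{The independent case}\label{SS-IID}

\begin{proof}[Proof of Theorem \ref{T-IID}]
We construct random variables $Z_j\ge0$ such that \eqref{STAB} holds with probability at least $1-n^{-4}$ and
\begin{equation}\label{ZIID}
\dE[Z_j]\le C\Lambda^{3/2}\,\frac{n-t_j}{\sqrt n}.
\end{equation}
If $t_j<n/4$, the choice \eqref{ZRO} is sufficient. Let $t=t_j\ge n/4$, $r=n-t$ and $s=\lceil(24C_1)^2r\Lambda\rceil$. Conditionally on $X_1,\dots,X_t$, apply Lemma \ref{L-BERN} to $h(\theta,x)=\ell(\theta,x)-\ell(\wh\theta_t,x)$ and to the last $r$ observations. Outside an event of probability at most $2n^{-10}$, we have $\varepsilon_t\le C\sqrt{\Lambda/n}$ and, for all $\theta$,
\begin{align*}
\Bigl|S_n(\theta)-S_n(\wh\theta_t)-\frac nt\Gamma_t(\theta)\Bigr|
&\le C_1\sigma_t(\theta)\sqrt{r\Lambda}+C_1\Lambda+2r\varepsilon_t\\
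&\le\tfrac12\Gamma_t(\theta)+\tfrac12Z_j,
\end{align*}
where $Z_j=Y_{t,s}+C(\Lambda+r\sqrt{\Lambda/n})$. Taking $\theta=\wh\theta_n$ shows that $\Gamma_n(\wh\theta_t)\le Z_j/2$. Consequently,
\[
\frac n{2t}\Gamma_t-\tfrac12Z_j\le\Gamma_n\le\frac{3n}{2t}\Gamma_t+Z_j,
\]
which implies \eqref{STAB}. Since $r\ge\sqrt n$, Lemma \ref{L-MARGIN} gives \eqref{ZIID}.

For $\kappa=3/4$, it follows from \eqref{SCHED} and \eqref{ZIID} that
\[
\dE[Z_{J-1}]\le C\Lambda^{3/2}n^{1/4},\qquad q_j\,\dE[Z_{j-2}]\le C\Lambda^{7/2}\sqrt n.
\]
By Jensen's inequality, the right-hand side of \eqref{CORE} has expectation at most
\[
C(\Lambda^2+J\Lambda^{7/4})n^{1/4}\le Cd^2n^{1/4}\log^3n.
\]
Finally, $|T_y|\le2$ and $|\Delta_k|\le2$, so \eqref{UPDATE} and \eqref{OUT} always give $\Err_n\le CJ$. The exceptional events, of total probability at most $2n^{-4}$, are thus negligible.
\end{proof}

\subsection{The memory requirements}

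\begin{proof}[Proof of Proposition \ref{P-MEM}]
(i) During stage $j$, we keep $\mu_{j-1}$, $B_{j-1}$, the running sum in \eqref{UPDATE}, a few counters and at most $N$ triples $(y_k,\Delta_k,H_k)$. This makes $O(dN)$ numbers. If $d=1$, the search is a bisection, and $\Theta_k$ is determined by the latest half-line in each direction. By Lemma \ref{L-CUT}, it is enough to keep these two triples, the current one, and the one with the smallest value of $\Phi_k(y_k)$ so far.

(ii) We run the algorithms for all horizons together, merging identical computations. Before their time $t_0$, they all compute the same sum of tangents at $y_0$. Up to time $u_{p-1}$, the stages depend only on $p$. Since $t_0\ge2^{p/4}$, only $O(\log m)$ values of $p$ have such a stage in progress at time $m$.

The later computations for a given $p$ take place between times $2^{p-1}$ and $2^{p+1}$, so they involve a bounded number of values of $p$ at time $m$. The number $u_i$ determines $u_{i+1},\dots,u_{p-1}$. Hence the stage ending at $u_i$, together with its initial state, depends on the horizon only through $(p,i,u_i)$. This stage lies in $(u_i-2^{i+1},u_i]$, and $u_i$ is a multiple of $2^i$. For each pair $(p,i)$, a bounded number of such stages are therefore in progress at any time. The same holds for the final sums in \eqref{OUT}. Altogether, we need $O(\log m)$ copies of the storage described in (i).
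\end{proof}

\subsection{The superquantile case}

\begin{proof}[Proof of Theorem \ref{T-SQ}]
Let $k=O(\log n)$ be the smallest integer with $\alpha^k+(1-\alpha)^k\le n^{-2}$, and let $\Theta$ be the convex hull of $X_1,\dots,X_k$. We run the algorithm with $\kappa=3/4$ on the other $n-k$ observations. If $\Theta$ is a point, we simply average their losses at this point. Let $L_n$ and $L_n'$ be the averages of $\ell_\alpha(\cdot,X_i)$ over $i\le n$ and over $k<i\le n$. Fix $a\in\dR$ and put $\delta=\dE|X-a|$.

The mean length of $\Theta$ is at most $k\delta$. Theorem \ref{T-IID}, applied conditionally on $X_1,\dots,X_k$, gives
\[
\dE\bigl|\vartheta_n-\min_\Theta L_n'\bigr|\le C_\alpha k\delta\,n^{-3/4}\log^3n.
\]
Since $\ell_\alpha(\theta,\cdot)$ is $(1-\alpha)^{-1}$-Lipschitz, we also have $\dE[\sup_\dR|L_n-L_n'|]\le C_\alpha k\delta/n$.

It remains to compare $\min_\Theta L_n$ with $\emp$. The order statistic $X_{(\lceil\alpha n\rceil)}$ minimizes $L_n$ on $\dR$. At most $\alpha n$ observations lie strictly below it, and at most $(1-\alpha)n$ strictly above it. Given the order statistics, it therefore lies outside $\Theta$ with probability at most $\alpha^k+(1-\alpha)^k$. In that case $\min_\Theta L_n-\emp\le G\sum_i|X_i-a|$, and otherwise the difference is zero. Its mean is thus at most $G\delta/n$. Adding the three bounds proves the first statement.

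For data in $[0,1]$, round each observation to a multiple of $2^{-p}$. This changes $\emp$ by at most $2/n$. The grid points have $O(\log n)$ binary digits. As $|\Phi_k-\Phi_{k'}|\le4nG$ on $\Theta$, the slack in Lemma \ref{L-CUT} lets us choose the two weights in \eqref{CERT} among the multiples of $4^{-p}$. By \eqref{TANSQ}, every affine function in the algorithm is a known multiple of $\theta$ plus a term $(b-b'\theta)/(1-\alpha)$, and we store $b$ and $b'$. Within a stage, the sums of these coefficients are stored exactly with $O(\log n)$ bits. At the end of each stage, we round the coefficients of $B_j$ to multiples of $2^{-p}$. In total, this adds less than $GR$ to the bounds on the functions $e_j$. The proof of Proposition \ref{P-CORE} then applies with $2t_0+1$ in place of $2t_0$.
\end{proof}

\subsection{The limit theorems}

\begin{proof}[Proof of Corollary \ref{C-LIM}]
By Theorem \ref{T-RO} and the Borel--Cantelli lemma, $\vartheta_n-\emp=O(n^{-2/3}\log^3n)$ almost surely. It is thus enough to prove the statements for $\emp$. The convergence in law is Shapiro's theorem \cite{Shapiro}, which applies to square integrable Lipschitz losses on compact subsets of $\dR^d$.

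Suppose that $\Theta^*=\{\theta^*\}$, and extend $\ell(\cdot,x)$ to a convex $G$-Lipschitz function on $\dR^d$. Subdifferentiation and expectation can be interchanged \cite{RW}. Hence there is a measurable subgradient $g^*(x)$ of $\ell(\cdot,x)$ at $\theta^*$ such that $\langle\dE[g^*(X)],\theta-\theta^*\rangle\ge0$ on $\Theta$. With $W_n=\sum_{i\le n}(g^*(X_i)-\dE[g^*(X)])$, convexity gives
\[
0\le S_n(\theta^*)-V_n\le|W_n|\,|\wh\theta_n-\theta^*|.
\]
The uniform law of large numbers implies that $\wh\theta_n\to\theta^*$ almost surely. Therefore
\[
n(\emp-\vartheta)=\sum_{i=1}^n\bigl(\ell(\theta^*,X_i)-\vartheta\bigr)+o(1)|W_n|\qquad\text{a.s.}
\]
The partial sums $\Sigma_k$ of a centered i.i.d.\ sequence with finite variance $v$ satisfy the Hartman--Wintner LIL. They also satisfy $(\log n)^{-1}\sum_{k\le n}(\Sigma_k/k)^2\to v$ almost surely, see \cite{IL}. Applied to the coordinates of $W_n$, these two results show that the last term is negligible. Applied to the first term, they give the announced limits.
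\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of the optimality results}\label{S-LOW}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In both constructions, the beginning of the stream contains $m=100M$ pieces of information, and the end of the stream decides which one is needed. This is the indexing argument of communication complexity, used for medians in \cite{GM}. Our second construction follows the scaling of that paper. In this section, constants may depend on $\alpha$, and $n$ is large.

\begin{lem}\label{L-INFO}
Let $(\xi_j)$ be a finite sequence of finitely valued random variables, let $\omega$ be independent of this sequence, and let $s$ be a random variable taking at most $2^M$ values. Let $\rho_j$ be the total variation distance between the law of $\xi_j$ given $(\omega,s,(\xi_i)_{i>j})$ and its law given $(\xi_i)_{i>j}$. Then $\dE[\rho_j]\le1/8$ for all but at most $23M$ indices $j$.
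\end{lem}

\begin{proof}
Let $I_j$ be the mutual information between $\xi_j$ and $(\omega,s)$ given $(\xi_i)_{i>j}$. By the chain rule, $\sum_jI_j\le M\log2$. So at most $23M$ indices satisfy $I_j>1/32$. For the others, Pinsker's inequality gives $\dE[\rho_j]\le\sqrt{I_j/2}\le1/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-LOW}(i)]
Put $x_j=j/(m+1)$ for $0\le j\le m+1$, and $\nu=\sqrt n/m\ge n^{1/4}/100$. Consider the law
\[
\dP(X=0)=\alpha-n^{-1/2},\qquad\dP(X=x_j)=\nu/n\quad(1\le j\le m),\qquad\dP(X=1)=1-\alpha.
\]
Let $K_j$ be the number of observations equal to $x_j$, and let $U_j=\sum_{i>j}K_i$. One prime denotes the same counts among the first $n_1=\lfloor n/2\rfloor$ observations, and two primes the counts among the others. Define
\[
\cA=\bigl\{|K_j-\nu|\le\nu/8\text{ for all }1\le j\le m\bigr\},\qquad
F_j=\bigl\{5\nu/4\le(1-\alpha)n-U_j\le7\nu/4\bigr\},
\]
where $2\le j\le m$ for the events $F_j$. Chernoff's bound gives $m\dP(\cA^c)\to0$, uniformly in $M$. The events $\cA\cap F_j$ are disjoint, since $U_{j-1}-U_j\ge7\nu/8$ on $\cA$.

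On $\cA\cap F_j$, we have $U_j+K_j\le(1-\alpha)n\le U_j+K_j+K_{j-1}$. Thus $x_{j-1}$ is an empirical quantile, and
\begin{equation}\label{DECODE}
(1-\alpha)n\,\emp=(1-\alpha)nx_{j-1}+\sum_{i>j}K_i(x_i-x_{j-1})+\frac{K_j'+K_j''}{m+1}.
\end{equation}
Replace $\emp$ by $\vartheta_n$ in \eqref{DECODE} and solve for $K_j'$. This defines an estimate $\wh K_j$. Both $\wh K_j$ and $F_j$ depend only on the second half of the sample and on $\cG_j=(\omega,s_{n_1},(K_i')_{i>j})$.

Let $\cB_j=\{|U_j'-\dE[U_j']|\le\sqrt n\}$. By Chebyshev's inequality, $\dP(\cB_j)\ge7/8$. Given $(K_i')_{i>j}$, the count $K_j'$ is binomial, with variance at least $\nu/4$ on $\cB_j$. For a small constant $c_0$, its conditional law then gives mass at most $1/8$ to every interval of length $2c_0\sqrt\nu$. Put
\[
\pi_j=\sup_{z\in\dR}\dP\bigl(|K_j'-z|\le c_0\sqrt\nu\,\big|\,\cG_j\bigr).
\]
We apply Lemma \ref{L-INFO} to $(K_j')_{1\le j\le m+1}$ and $s=s_{n_1}$. Since $\pi_j\le1/8+\rho_j$ on $\cB_j$, at least $m/2$ indices $j\in\{2,\dots,m\}$ satisfy $\dE[\rI_{\cB_j}(1-\pi_j)]\ge1/2$.

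On $\cB_j$, the event $F_j$ requires the binomial variable $U_j''$ to fall in an interval of length $\nu/2$ within $3\sqrt n$ of its mean. By the local limit theorem, $\dP(F_j\mid\cG_j)\ge c_1/m$ on $\cB_j$. The second half of the sample is independent of $(\cG_j,K_j')$. For each of the indices above, we therefore have
\[
\dP\bigl(F_j,\ |\wh K_j-K_j'|>c_0\sqrt\nu\bigr)\ge\dE[\rI_{F_j}(1-\pi_j)]\ge\frac{c_1}{2m}.
\]
Intersecting with $\cA$ and summing, we deduce from \eqref{DECODE} that
\[
\dP\Bigl(|\vartheta_n-\emp|>\frac{c_0\sqrt\nu}{(1-\alpha)n(m+1)}\Bigr)\ge\frac{c_1}4-m\dP(\cA^c).
\]
The threshold is of order $M^{-3/2}n^{-3/4}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-LOW}(ii)]
It is enough to find an exchangeable law under which the algorithm fails, since such a law is a mixture of fixed data sets in random order. Put
\[
h=\lfloor n^{1/3}/(2m)\rfloor,\qquad k=mh,\qquad r=k^2.
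\]
Then $h\to\infty$ uniformly in $M$, and $n^{1/3}/4\le k\le n^{1/3}/2$. We first define an exchangeable law $\dQ$. Draw independent fair bits $\xi_1,\dots,\xi_m$, and take $h$ copies of each value $x_j=(2j-\xi_j)/(2m+1)$. Place these $k$ values at uniformly random positions. Fill the other positions with independent Bernoulli variables with parameter $1-\alpha$.

Let $U$ be the number of ones, and define the disjoint events
\[
F_j=\bigl\{h/2\le(1-\alpha)n-U-(m-j)h<h\bigr\},\qquad1\le j\le m.
\]
Their union $F$ is invariant under permutations, so $\dQ(\cdot\mid F)$ is exchangeable. Moreover, $\dQ(F)\le C_\alpha k/\sqrt n$. On $F_j$,
\[
(1-\alpha)n\,\emp=U+h\sum_{i>j}x_i+\bigl((1-\alpha)n-U-(m-j)h\bigr)x_j.
\]
Given $U$ and $(\xi_i)_{i>j}$, the two possible values of $\emp$ are thus at least $2\epsilon$ apart, where
\[
\epsilon=\frac{h}{4(2m+1)(1-\alpha)n}\ge cM^{-2}n^{-2/3}.
\]
Let $\wh\xi_j$ be the bit for which this value is nearest to $\vartheta_n$. On $F_j$, the event $\wh\xi_j\ne\xi_j$ implies $|\vartheta_n-\emp|\ge\epsilon$.

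With $\dQ$-probability at least $1-kr/n\ge7/8$, the $k$ special values lie among the first $n-r$ observations. We condition on this event. Let $U'$ be the number of ones among these $n-r$ observations. Then $U'$, the bits and $\omega$ are independent, and the last $r$ observations are independent of all that precedes them.

Fix an integer $u$ with $|u-(1-\alpha)(n-r)|\le k$, and condition further on $U'=u$. By Lemma \ref{L-INFO}, for at least $m/2$ indices $j$, every guess of $\xi_j$ from $(\omega,s_{n-r},(\xi_i)_{i>j})$ is wrong with probability at least $3/8$. This applies to $\wh\xi_j$ for each fixed value of the last $r$ observations. The event $F_j$ now depends only on these observations. It requires their sum to fall in an interval of length $h/2$ within $2\sqrt r$ of its mean, which has probability at least $c_2/m$ by the local limit theorem.

By the same theorem, $U'$ lies in the allowed range with probability at least $c_3k/\sqrt n$. Summing over $u$ and $j$, we obtain
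\[
\dQ\bigl(F,\ |\vartheta_n-\emp|\ge\epsilon\bigr)\ge\frac78\cdot\frac{c_3k}{\sqrt n}\cdot\frac m2\cdot\frac{c_2}m\cdot\frac38\ge c\,\dQ(F).
\]
The algorithm therefore fails with probability at least $c$ under $\dQ(\cdot\mid F)$.
\end{proof}

\end{document}
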